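# Safe Learning Reference Governor: The Optimal Learning Exponent for Stable Analytic Systems of Any Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning reference governor (LRG) must enforce constraints on an unknown system while learning how little it needs to modify the commands. This paper determines the cost of that learning for real-analytic systems, up to a subpolynomial factor. We assume that the system starts at a safe equilibrium, that its linearization along constraint-admissible trajectories is uniformly exponentially stable, and that bounds on its order and on its analyticity and stability constants are known. Only the output is measured, with sub-Gaussian noise.

We construct an LRG that operates on any command sequence without restarts. With high probability it never violates the constraints, and it modifies a command while leaving a margin larger than $\varepsilon$ only $\varepsilon^{-2-o(1)}$ times. The exponent 2 is independent of the order and is already necessary for an unknown static gain. With exact measurements the count is $\varepsilon^{-o(1)}$, whereas under Hölder continuity or any finite smoothness, deterministic governors need an exponent that grows with the order. The proof uses a bank of $\varepsilon^{-o(1)}$ fixed models whose linear combinations approximate every system in the class along all its admissible trajectories, uniformly in time.

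## 1 Introduction

A reference governor (RG) protects a stabilized system by weakening those commands that would lead to a constraint violation [2], [3]. Its decisions normally come from a model. Liu, Li, Kolmanovsky, Rizzo and Girard [1] replaced the model by recorded output peaks and a Hölder bound, and applied the resulting LRG to a truck carrying sloshing fuel. They proved that constraints hold throughout learning and that the estimate of the peak decreases to a limit.

Their analysis leaves open whether the learned governor becomes as permissive as a model-based one, and how long this takes. Two obstacles are visible. The peak is learned as a function of the full state, so the amount of data needed can grow exponentially with the order. The state, including that of the liquid, must also be measured exactly.

Later work removes these obstacles only in part. Data-driven RGs that use input–output data are available for linear systems [4], [5]. Lefringhausen et al. [6] treat nonlinear systems with unmeasured states, given a data set and a prior on the model parameters. Guarantees that learning approaches the best safe behavior go back to safe Bayesian optimization [7]. The closest result for unknown nonlinear dynamics is that of Prajapat et al. [8], who prove safety and near-optimality without restarts. They allow process noise, but require state measurements and work with a finite planning horizon.

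One can avoid the state by regarding the output as a function of past inputs [9]. For Lipschitz systems with exponentially fading memory, however, even describing that function to accuracy $\varepsilon$ takes superpolynomially many bits [10].

This paper shows that analyticity and a bound on the order remove both obstacles at the level of the learning exponent. Under the assumptions of Section 2, the contributions are as follows:

1. A bank of $\varepsilon^{-o(1)}$ fixed models linearly reproduces the output of every system in the class to accuracy $\varepsilon$, for all admissible inputs and all times (Proposition 1).
2. An LRG based on this bank and on noisy outputs is safe for all time with high probability, and makes $\varepsilon^{-2-o(1)}$ unnecessary interventions (Theorem 1). If restarts are available, equally many training runs certify all trajectories of all governors that move through references with margin $\varepsilon$ (Proposition 2).
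3. The exponent 2 is optimal. It cannot be attained if the governor must also jump across unsafe references (Proposition 3), and no order-independent exponent is possible for deterministic governors under finite smoothness (Proposition 4).

To our knowledge, Theorem 1 is the first guarantee with an optimal exponent for safe learning in a nonparametric class of nonlinear systems with unmeasured state.

Several tools are borrowed. The localization and Taylor expansion in Proposition 1 follow Cohen and DeVore [11], who developed them for parametric PDEs. Here they are applied uniformly in time, along admissible trajectories only, and with an explicit count. The bank is a barycentric spanner [12], and combining model outputs linearly is a known idea in adaptive control [13]. The confidence bounds come from [14], recording data only where the prediction is uncertain from [15], and expanding a safe set by small Lipschitz steps from [7].

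Section 2 formulates the problem. Section 3 presents the LRG and its properties, Section 4 gives the lower bounds, and Section 5 concludes.

We write $|\cdot|$ for the maximum norm of real or complex vectors and for the induced matrix norm, and $\|v\|_G=(v^\top Gv)^{1/2}$. The letter $C$ denotes constants that depend only on $n,n_\nu,m,a,M$ below. The term $o(1)$ refers to $\varepsilon\to0$ for a fixed class of systems.

## 2 Problem Formulation

Consider the unknown pre-stabilized system
$$\dot x=f(x,\nu),\qquad y=g(x,\nu),\qquad x(0)=0,\tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^m$. The reference $\nu$ lies in a compact convex set $V\subseteq[-1,1]^{n_\nu}$ containing $0$. The constraint is $y(t)\in Y$ for all $t\ge0$, where $Y\subsetneq\mathbb R^m$ is known and closed. The function $d(y)=\operatorname{dist}(y,Y^C)$ is 1-Lipschitz, and $d(y)>0$ implies $y\in Y$.

Time is scaled so that the sampling period is 1. At time $k$ the governor receives a command $r_k\in V$, which may depend arbitrarily on the past, and applies $\nu_k$ on $[k,k+1)$. We set $\nu_{-1}=0$.

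A *maneuver* is a signal $u:[0,\infty)\to V$ that is constant on each sampling interval and eventually constant. Its output is $y(u,t)$. The pair $(u,t)$ is *admissible* if the solution exists and satisfies the constraint on $[0,t]$. The maneuver is *safe* if this holds for every $t$.

Put $p=n+n_\nu$. For $a>0$ let
$$\Omega_a=\{\zeta\in\mathbb C:|\zeta-1|+|\zeta+1|\le2\cosh a\}^p .$$
This product of Bernstein ellipses is convex and contains every point within distance $\cosh a-1$ of $[-1,1]^p$. We make the following assumptions, with known $n$, $a>0$, $M\ge1$ and $\tau\ge3$.

*(A1)* The maps $f$ and $g$ are real for real arguments, holomorphic near $\Omega_{4a}$, and bounded by $M$ on $\Omega_{4a}$.

*(A2)* If $(u,t)$ is admissible, then $|x|\le1$ on $[0,t]$, and the transition matrix of the linearization of (1) along this solution satisfies
$$|\Phi(t_2,t_1)|\le\tau e^{-(t_2-t_1)/\tau},\qquad 0\le t_1\le t_2\le t.$$

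*(A3)* $f(0,0)=0$ and $g(0,0)\in Y$.

Let $\mathcal P$ be the class of pairs $P=(f,g)$ satisfying (A1)–(A3). Every pair that is real-analytic on the closed cube satisfies (A1) for some $a$ and $M$, and no parametric form is assumed. Assumption (A2) holds, for example, if the state stays in the cube and the system has a contraction metric there. Unlike the stability assumption in [1], it concerns switching references, but it requires nothing after a constraint has been violated.

*(A4)* In each sampling interval the governor may read one output component at one instant of its choice. The reading is $y_j(t)+b+w$. Conditionally on the past, $\mathbb E e^{sw}\le e^{s^2\sigma^2/2}$ for all real $s$, with known $\sigma\in[0,1]$. The error $b$ is arbitrary subject to $|b|\le\eta$, where $\eta=\varepsilon^{1+o(1)}$ is specified in (6).

The *margin* of a safe maneuver from time $k$ onward is
$$\mu(u,k)=\inf_{t\ge k}d(y(u,t)).$$
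For other maneuvers we set $\mu=0$. Let $u_k$ be the maneuver that follows the applied references up to time $k$ and then holds $\nu_k$. Sample $k$ is an *unnecessary intervention* if
$$\nu_k\ne r_k\quad\text{and}\quad\mu(u_k,k)>\varepsilon .\tag{2}$$

To interpret (2), consider an RG that knows the model and the state. It moves from $\nu_{k-1}$ toward $r_k$ until it reaches $r_k$ or the first reference with margin at most $\varepsilon$. Whenever (2) fails, a governor moving on the same segment goes at least as far as this RG would from the same history.

## 3 Learning Reference Governor

### 3.1 Reference Governor

The governor uses the standard update $\nu_k=\nu_{k-1}+\kappa_k(r_k-\nu_{k-1})$ with $\kappa_k\in[0,1]$, and increases $\kappa_k$ in small certified steps. The following lemma, proved in the Appendix, controls the effect of such steps. It also covers the complex perturbations needed in Section 3.2.

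**Lemma 1:** There is a constant $L=C\tau^4\ge1$ with the following properties for all $(f,g)\in\mathcal P$.

(i) Let $(u,t)$ be admissible and $0<\xi\le1/L$. Let $(\tilde f,\tilde g)$ be holomorphic and within $\xi$ of $(f,g)$ on the interior of $\Omega_{2a}$. Let $\tilde u$ be a piecewise constant complex signal within $\xi$ of $u$. Then the perturbed solution starting at $0$ exists on $[0,t]$, the pair $(\tilde x,\tilde u)$ stays in $\Omega_a$, and $|\tilde y-y|\le L\xi$ on $[0,t]$.

(ii) If $u$ is safe and constant on $[k,\infty)$, then $|\dot y(u,t)|\le Le^{-(t-k)/\tau}$ for $t>k$.

Fix $\varepsilon\in(0,1/e]$ and set
$$h=\frac{\varepsilon}{8L},\qquad H=\tau\log\frac{8L\tau}{\varepsilon},\qquad\mathcal T=\{0,h,\dots,\lceil H/h\rceil h\}.$$
A *variation of $u$ at $k$* is a maneuver that equals $u$ on $[0,k)$ and is within $h$ of $u$ afterward.

**Lemma 2:** Let $u$ be safe.

(i) If $\mu(u,k)\ge3\varepsilon/8$, every variation of $u$ at $k$ is safe.

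(ii) If $u$ is constant on $[k,\infty)$, then $\mu(u,k)\ge\min_{t\in k+\mathcal T}d(y(u,t))-\varepsilon/8$.

**Proof:** A variation leaves the output unchanged before $k$. By Lemma 1(i), it changes the output by at most $Lh=\varepsilon/8$ afterward. This gives (i). By Lemma 1(ii), the output moves by at most $Lh=\varepsilon/8$ between consecutive grid times, and by at most $L\tau e^{-H/\tau}=\varepsilon/8$ after the last one. This gives (ii). $\blacksquare$

### 3.2 Model Bank

A *bank* is a list $P_1,\dots,P_N\in\mathcal P$ of models, simulated from rest with a common input. Let $\varphi_j(u,t)\in\mathbb R^N$ collect their $j$th outputs. Once the state of a model leaves $[-\cosh a,\cosh a]^n$, its outputs are replaced by zero. Thus $\varphi_j$ is always defined, is causal, and satisfies $|\varphi_j|\le M$.

**Proposition 1:** For every $\eta\in(0,1/e]$ there is a bank with
$$\log N\le C(\log\tau)^{p+1}+C\big(\log(1/\eta)\big)^{p/(p+1)}\tag{3}$$
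and the following property. For each $P\in\mathcal P$ there is $c\in[-2,2]^N$ such that
$$|y_j(u,t)-c^\top\varphi_j(u,t)|\le\eta\tag{4}$$
for all $j$ and all pairs $(u,t)$ admissible for $P$.

**Proof:** We expand the output in the coefficients of $(f,g)$, with the input held fixed.

*Step 1: Coordinates.* Write the tensor Chebyshev expansion of $P$ as $\sum_\iota\theta_\iota\psi_\iota$. Here $\iota=(i,\alpha)$ with $1\le i\le n+m$ and $\alpha\in\mathbb N_0^p$, and $\psi_\iota$ is the $i$th unit vector times $T_\alpha$. Give $\iota$ the weight $\ell_\iota=1+\alpha_1+\dots+\alpha_p$. At most $(n+m)\ell^{p-1}$ indices have weight $\ell$.

A function holomorphic and bounded by $M$ on the Bernstein ellipse with parameter $e^{4a}$ has $k$th Chebyshev coefficient at most $2Me^{-4ak}$ in modulus [16, Theorem 8.1]. Applying this in each variable, and using $T_k(\cos\zeta)=\cos k\zeta$, gives
$$|\theta_\iota|\le Ce^{-4a\ell_\iota},\qquad\sup_{\Omega_{2a}}|\psi_\iota|\le e^{2a\ell_\iota}.$$
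In particular, the expansion converges uniformly on $\Omega_{2a}$. Put $S=\sum_\iota e^{-a\ell_\iota}$ and $R_\iota=e^{-3a\ell_\iota}/(2SL)$, so that
$$\sum_\iota R_\iota\sup_{\Omega_{2a}}|\psi_\iota|\le\frac1{2L}.$$

*Step 2: Localization.* Divide the range of $\theta_\iota$ into $\lceil CLe^{-a\ell_\iota/2}\rceil$ intervals of length at most $R_\iota e^{-a\ell_\iota/2}$. Only indices with $\ell_\iota\le C\log\tau$ need more than one interval, and there are at most $C(\log\tau)^p$ of them. This partitions $\mathcal P$ into at most $\exp(C(\log\tau)^{p+1})$ cells.

Fix a nonempty cell and a member $P_0$, and define
$$P(z)=P_0+\sum_\iota z_\iota R_\iota\psi_\iota .$$
Every member of the cell has this form with real $z_\iota$ and $|z_\iota|\le e^{-a\ell_\iota/2}$. For complex $z$ with all $|z_\iota|\le1$, the pair $P(z)$ is within $1/L$ of every member on $\Omega_{2a}$.

Now fix $j$ and a pair $(u,t)$ that is admissible for at least one member. By Lemma 1(i), the $j$th output $F(z)$ of $P(z)$ at time $t$ is defined for all these complex $z$, and $|F(z)|\le M+1$. The same lemma shows that no member of the cell has its output replaced by zero up to time $t$.

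*Step 3: Expansion.* Fix an integer $q\ge1$. Let $F^q$ be the restriction of $F$ obtained by setting all variables of weight above $q$ to zero. Solutions of ordinary differential equations depend holomorphically on holomorphic parameters. Hence $F^q$ is holomorphic on a finite-dimensional open unit polydisc. Denote its Taylor coefficients by $F_\gamma$, and let
$$\mathcal J_q=\Big\{\gamma:\sum_\iota\gamma_\iota\ell_\iota\le q\Big\}.$$

Let $z$ represent any member of the cell. The function $\chi(\zeta)=F\big((z_\iota\zeta^{\ell_\iota})_\iota\big)$ is holomorphic and bounded by $M+1$ for $|\zeta|<e^{a/2}$. Deleting the variables of weight above $q$ changes the vector field and the output map by $O(|\zeta|^{q+1})$. By Gronwall's inequality on $[0,t]$, it changes $\chi$ by the same order as $\zeta\to0$. The degree-$q$ Taylor polynomial of $\chi$, evaluated at $\zeta=1$, is therefore $\sum_{\gamma\in\mathcal J_q}F_\gamma z^\gamma$. Cauchy's estimates for $\chi$ give
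$$\Big|F(z)-\sum_{\gamma\in\mathcal J_q}F_\gamma z^\gamma\Big|\le(M+1)\sum_{k>q}e^{-ak/2}\le Ce^{-aq/2}.\tag{5}$$
The constant is independent of $u$ and $t$, and the coefficients $F_\gamma$ are common to all members of the cell.

*Step 4: Counting.* For every $s>0$,
$$\#\mathcal J_q\le e^{sq}\prod_\iota(1-e^{-s\ell_\iota})^{-1}.$$
Since $\sum_{\ell\ge1}\ell^{p-1}e^{-v\ell}\le Cv^{-p}$ for all $v>0$, the logarithm of the product is at most
$$(n+m)\sum_{k\ge1}\frac1k\sum_{\ell\ge1}\ell^{p-1}e^{-ks\ell}\le Cs^{-p}.$$
Taking $s=q^{-1/(p+1)}$ yields $\log\#\mathcal J_q\le Cq^{p/(p+1)}$.

*Step 5: Choosing the models.* The vectors $v(P)=(z^\gamma)_{\gamma\in\mathcal J_q}$, for $P$ in the cell, form a bounded set. Choose members $P_i$ whose vectors form a basis of its span, with absolute determinant at least half the supremum over all such bases. By Cramer's rule, every member satisfies $v(P)=\sum_ic_iv(P_i)$ with $|c_i|\le2$. These coefficients do not depend on $j$, $u$ or $t$.

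Apply (5) to $P$ and to each $P_i$. The polynomial parts cancel, so the error in (4) is at most $C(1+2\#\mathcal J_q)e^{-aq/2}$. By Step 4, this is at most $\eta$ for $q=\lceil C\log(1/\eta)\rceil$ with $C$ large enough. Collect the chosen models from all cells, and give coefficient zero to those outside the cell of $P$. The size of this bank satisfies (3). $\blacksquare$

Proposition 1 reduces learning a nonlinear system with unmeasured state to linear regression. It involves no state estimation and no observability or excitation condition.

### 3.3 Safe Learning Algorithm

Fix a risk level $\delta\in[e^{-1/\varepsilon},1/2]$ and define
$$\Psi=(\log\tau)^{p+1}+\big(\log(1/\varepsilon)\big)^{p/(p+1)},\qquad E=e^{C_0\Psi},\qquad\eta=\varepsilon/E,\tag{6}$$
$$Q=1+\sigma^2\varepsilon^{-2}\log(1/\delta).$$
Here $C_0$ is a sufficiently large constant depending only on $n,n_\nu,m,a,M$. Note that $\Psi\ge1$, $E=\varepsilon^{-o(1)}$ and $\eta\le\varepsilon/8$.

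Take the bank of Proposition 1 for this $\eta$, and put $\lambda=\varepsilon^2/(4N)$. Suppose that readings $o_1,\dots,o_i$ have been recorded, with corresponding bank outputs $\phi_1,\dots,\phi_i\in\mathbb R^N$. Set
$$G_i=\lambda I_N+\sum_{l\le i}\phi_l\phi_l^\top,\qquad\hat c_i=G_i^{-1}\sum_{l\le i}\phi_lo_l,\qquad\Lambda_i=\log\det(G_i/\lambda),$$
$$\beta_i=\varepsilon+2\eta\sqrt i+\sigma\sqrt{\Lambda_i+2\log(1/\delta)} .$$
The predictions and their widths at $(u,t)$ are
$$\hat y_j=\hat c_i^\top\varphi_j,\qquad W_j=\beta_i\|\varphi_j\|_{G_i^{-1}},\qquad W=\max_jW_j .$$
A reading of $y_j(u,t)$ is *informative* if $W_j(u,t)>\varepsilon/8$ just before it is recorded. The safety test is
$$d(\hat y(u,t))-W(u,t)-\eta\ge\varepsilon/2.\tag{7}$$

**Algorithm 1 (safe learning during operation).** Start with no data. At each sample $k$:

1. If a reading is pending, set $\nu_k=\nu_{k-1}$ and skip the remaining steps.
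2. Set $\nu=\nu_{k-1}$. Write $u^\nu$ for the applied history followed by $\nu$ on $[k,\infty)$.
3. While $\nu\ne r_k$ and $u^\nu$ satisfies (7) for all $t\in k+\mathcal T$, move $\nu$ toward $r_k$ by the distance $\min(h,|r_k-\nu|)$.
4. Apply $\nu_k=\nu$.
5. If $\nu_k\ne r_k$ and $W_j(u_k,t)>\varepsilon/8$ for some $j$ and some $t\in k+\mathcal T$, schedule the first such reading. It is pending until it is recorded at time $t$.

Holding the reference in step 1 ensures that the governor observes the response about which it was uncertain.

Each sample requires $O(1/h)$ simulations of the bank over a horizon of about $H$, and $O(H/h^2)$ quadratic forms of size $N$. The regression computations thus take $\varepsilon^{-2-o(1)}$ operations per sample. The bank is chosen offline, and we do not bound the cost of choosing it.

### 3.4 Theoretical Properties

Call a maneuver $u$ *certified at $k$* in either of two cases:

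- $u$ is constant on $[k,\infty)$ and satisfies (7) for all $t\in k+\mathcal T$;
- $u$ satisfies (7) for all rational $t\ge k$.

Algorithm 1 uses only the first case.

**Lemma 3:** There is an event of probability at least $1-\delta$ on which the following holds, as long as all readings have been taken along safe maneuvers. For every safe $u$ and every $t$,
$$|y(u,t)-\hat y(u,t)|\le W(u,t)+\eta.\tag{8}$$
Consequently, for safe $u$:

(i) If $u$ is certified at $k$, every variation of $u$ at $k$ is safe.

(ii) If $\mu(u,k)\ge\varepsilon$, then (7) holds at every $t\ge k$ with $W(u,t)\le\varepsilon/8$.

**Proof:** We use the self-normalized bound of [14, Theorem 1]. It states that if each $\phi_l$ is determined before the conditionally $\sigma$-sub-Gaussian variable $w_l$, then with probability at least $1-\delta$,
$$\Big\|\sum_{l\le i}\phi_lw_l\Big\|_{G_i^{-1}}^2\le\sigma^2\big(\Lambda_i+2\log(1/\delta)\big)\quad\text{for all }i.$$
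If the readings stop, we extend both sequences by zeros. We work on this event.

By (4) and (A4), $o_l=c^\top\phi_l+b_l'+w_l$ with $|b_l'|\le2\eta$. Hence
$$G_i(\hat c_i-c)=-\lambda c+\sum_l\phi_lb_l'+\sum_l\phi_lw_l .$$
In the norm $\|\cdot\|_{G_i^{-1}}$, the first term is at most $\sqrt\lambda\|c\|_2\le\varepsilon$. The second is at most $2\eta\sqrt i$, because the matrix $X$ with rows $\phi_l^\top$ satisfies $XG_i^{-1}X^\top\preceq I_i$. Thus $\|\hat c_i-c\|_{G_i}\le\beta_i$. The Cauchy–Schwarz inequality and (4) give (8).

By (8), the test (7) implies $d(y(u,t))\ge\varepsilon/2$. A certified safe maneuver therefore has $\mu(u,k)\ge3\varepsilon/8$, by Lemma 2(ii) in the first case and by right-continuity of $y$ in the second. Lemma 2(i) now gives (i).

Finally, the left side of (7) is at least $d(y(u,t))-2W-2\eta$. Since $\eta\le\varepsilon/8$, this gives (ii). $\blacksquare$

**Lemma 4:** If $C_0$ is large enough, every sequence of informative readings has length at most $E^{1/2}Q$, and $H+2\le E^{1/2}$.

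**Proof:** Since $\log(1/\eta)=\log(1/\varepsilon)+C_0\Psi$, the bound (3) gives
$$\log N\le C\big(1+C_0^{p/(p+1)}\big)\Psi .$$
Hence $N\le E^{1/10}$ for large $C_0$. Also $\log\tau\le\Psi$ and $\log(1/\varepsilon)\le\Psi^2$, so $H+2\le Ce^\Psi\Psi^2\le E^{1/2}$.

Suppose that $J=\lceil E^{1/2}Q\rceil$ informative readings have been recorded. The arithmetic–geometric mean inequality for the eigenvalues of $G_J$, together with $Q\le2\varepsilon^{-3}$, gives
$$\Lambda_J\le N\log\big(1+4JNM^2\varepsilon^{-2}\big)\le CN(\log E+\Psi^2)\le E^{1/5}.$$
On the other hand, $\beta_i$ is nondecreasing and at least $\varepsilon$. The matrix determinant lemma therefore gives
$$\Lambda_J=\sum_{i<J}\log\big(1+\|\phi_{i+1}\|^2_{G_i^{-1}}\big)\ge J\log\Big(1+\frac{\varepsilon^2}{64\beta_J^2}\Big)\ge\frac{J\varepsilon^2}{128\beta_J^2}.$$
Substituting the definition of $\beta_J$ and using $\log(1/\delta)\ge1/2$, we obtain
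$$J\le384\Lambda_J\Big(1+\frac{4J}{E^2}+\frac{\sigma^2}{\varepsilon^2}\big(\Lambda_J+2\log(1/\delta)\big)\Big)\le1536\big(E^{2/5}Q+E^{-9/5}J\big).$$
The right side is at most $1536(E^{-1/10}+E^{-9/5})J$, which is less than $J$ for large $C_0$. This is a contradiction. $\blacksquare$

**Theorem 1:** Assume (A1)–(A4), and let $\varepsilon\in(0,1/e]$ and $\delta\in[e^{-1/\varepsilon},1/2]$. For any causally generated command sequence, Algorithm 1 has both of the following properties with probability at least $1-\delta$:

(i) $y(t)\in Y$ for all $t\in[0,\infty)$.

(ii) The total number of unnecessary interventions is at most
$$EQ=\varepsilon^{-o(1)}\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac1\delta\Big).$$

If $\sigma=0$, both hold with probability one.

**Proof:** We work on the event of Lemma 3 and show by induction that every candidate $u^\nu$ generated by the algorithm is safe. The first candidate is the zero maneuver, which is safe by (A3). The first candidate at sample $k\ge1$ is $u_{k-1}$. Every other candidate is a variation at $k$ of the preceding one, which was certified at $k$. All earlier readings were taken along earlier candidates, because the reference is held while a reading is pending. Lemma 3(i) thus completes the induction. The applied signal agrees with $u_k$ on $[0,k+1)$, which proves (i).

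Consider an unnecessary intervention at a sample $k$ with no pending reading. Since $\nu_k\ne r_k$, the maneuver $u_k$ fails (7) at some $t\in k+\mathcal T$. Since $\mu(u_k,k)>\varepsilon$, Lemma 3(ii) forces $W(u_k,t)>\varepsilon/8$, so a reading is scheduled.

Hence at every unnecessary intervention a reading is either scheduled or pending. Each reading accounts for at most $H+2$ such samples. It is informative, because the data do not change while it is pending. Lemma 4 now gives (ii). If $\sigma=0$, the event of Lemma 3 has probability one. $\blacksquare$

The order of the system enters the exponent only through the term $o(1)$. The dependence on the settling parameter $\tau$ is quasi-polynomial.

Theorem 1 compares the LRG with a model-based RG one sample at a time. A separate learning phase, as in [1], allows us to compare entire trajectories. For this purpose we assume that the system can be restarted at rest.

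Let $\mathcal U_\varepsilon$ be the smallest set of maneuvers that contains the zero maneuver and is closed under the following rule: if $u$ belongs to the set and $\mu(u,k)\ge\varepsilon$, then so does every variation of $u$ at $k$. By subdividing paths, we see that $\mathcal U_\varepsilon$ contains:

- every maneuver joined to zero by a path of maneuvers that is continuous in the supremum norm and satisfies $\mu(\cdot,0)\ge\varepsilon$;
- every maneuver $u_k$, of any duration, generated by any governor whose updates pass continuously through references with margin at least $\varepsilon$.

Define $\widehat{\mathcal U}$ in the same way, with "certified at $k$" in place of $\mu(u,k)\ge\varepsilon$. This set depends only on the data.

**Algorithm 2 (learning phase with restarts).** While there are $u\in\widehat{\mathcal U}$, $t$ and $j$ with $W_j(u,t)>\varepsilon/8$, select such a triple by a measurable rule. Restart the system, apply $u$, record a reading of $y_j(u,t)$, and recompute $\widehat{\mathcal U}$.

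**Proposition 2:** Under the assumptions of Theorem 1, the following holds with probability at least $1-\delta$. Algorithm 2 applies only safe maneuvers and stops after at most $E^{1/2}Q$ runs. At termination,
$$\mathcal U_\varepsilon\subseteq\widehat{\mathcal U}\subseteq\{\text{safe maneuvers}\},$$
and $|y-\hat y|\le\varepsilon/4$ on $\widehat{\mathcal U}$ at all times. Algorithm 1, started at rest with these data, is safe and makes no unnecessary intervention on any command sequence.

**Proof:** By Lemma 3(i) and induction over the runs, $\widehat{\mathcal U}$ always consists of safe maneuvers. Lemma 4 bounds the number of runs.

At termination, $W\le\varepsilon/8$ on $\widehat{\mathcal U}$, so (8) gives the error bound. By Lemma 3(ii), every $u\in\widehat{\mathcal U}$ with $\mu(u,k)\ge\varepsilon$ is certified at $k$. Thus $\widehat{\mathcal U}$ is closed under the rule defining $\mathcal U_\varepsilon$, and so contains it.

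Finally, all candidates of Algorithm 1 belong to $\widehat{\mathcal U}$, so it never schedules a reading. By the proof of Theorem 1, it makes no unnecessary intervention. $\blacksquare$

For any known cost of the reference signal, optimizing over $\widehat{\mathcal U}$ is therefore at least as good as optimizing over $\mathcal U_\varepsilon$ with an exact model. Proposition 2 bounds the number of runs, but not their duration or the work needed to select them.

A stronger stability assumption removes the restriction to $\mathcal U_\varepsilon$.

**Corollary 1:** Suppose, in addition, that the solution is known to exist and satisfy the bounds in (A2) for all maneuvers, safe or not. Suppose also that $d(g(0,0))\ge d_0\ge2\varepsilon$ for a known $d_0\le1$. There is $\omega\in(0,1)$, depending only on $L$ and $d_0$, such that on the event of Proposition 2 the data determine a model whose output $y'$ satisfies
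$$|y'(u,t)-y(u,t)|\le2M\varepsilon^\omega$$
for all maneuvers $u$ and all $t$.

**Proof:** Put $s_0=d_0/(2L)$. By Lemma 1(i), maneuvers bounded by $s_0$ have margin at least $d_0/2$. Scaling them to zero shows that they belong to $\mathcal U_\varepsilon$. Choose any model that satisfies the present assumptions and is within $\varepsilon/4$ of $\hat y$ on these maneuvers. The true system is one such model.

Fix $u$, $t$ and $j$, and let $\Delta(s)=y_j'(su,t)-y_j(su,t)$. The proof of Lemma 1(i) now applies around every maneuver. Hence $\Delta$ is holomorphic and bounded by $2M$ on the complex $1/L$-neighborhood of $[0,1]$. It is at most $\varepsilon/2$ in modulus on $[0,s_0]$.

Let $\omega$ be the harmonic measure of the slit $[0,s_0]$ in this neighborhood, seen from $s=1$. The two-constants theorem gives $|\Delta(1)|\le(\varepsilon/2)^\omega(2M)^{1-\omega}\le2M\varepsilon^\omega$. $\blacksquare$

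In this case, every maneuver with margin $\varepsilon'$ can be recognized as safe after $(1/\varepsilon')^{2/\omega+o(1)}$ runs. With exact readings, $(1/\varepsilon')^{o(1)}$ runs suffice.

## 4 Limits of Safe Learning

We first show that the exponent 2 is optimal, and that it cannot be kept if the governor is required to jump across unsafe references. The proof is the usual two-point argument. A general version for safe adaptive control is given in [17].

**Proposition 3:** Let $m=n_\nu=1$, $V=[0,1]$, $Y=(-\infty,1]$, $M\ge12e^{8a}$ and $r_k\equiv1$. Let the readings have $b=0$ and independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Consider any causal, possibly randomized governor that is safe with probability at least $1-\delta$ on each system in $\mathcal P$, where $\delta<1/4$. Put
$$K_\varepsilon=\frac{\sigma^2}{9\varepsilon^2}\log\frac1{4\delta}.$$

(i) On some system in $\mathcal P$, the governor makes more than $K_\varepsilon$ unnecessary interventions with probability at least $1/2$.

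(ii) For all small $\varepsilon$, there is a system in $\mathcal P$ on which the unmodified command has margin $2\varepsilon$ and yet, with probability at least $1/2$, is not applied at any sample $k\le\frac14K_\varepsilon\,\varepsilon^{-(\log2)/(2a)}$.

**Proof:** Take $f=-x$ and two output maps $g_0(\nu)$, $g_1(\nu)$. Suppose that $g_1>1$ on a set $B\subseteq V$ and that $|g_1-g_0|\le\Delta$ on $V\setminus B$. Let $A$ be the event that $\nu_k\in B$ for some
$$k\le K=\big\lfloor\sigma^2\Delta^{-2}\log(1/(4\delta))\big\rfloor .$$
Safety under $g_1$ gives $\mathbb P_1(A)\le\delta$. The event $A$ is determined by the governor's own randomness and at most $K$ readings taken before $B$ is entered. The chain rule and data processing for relative entropy give
$$\mathbb P_0(A)\log\frac1\delta-\log2\le\frac{K\Delta^2}{2\sigma^2}\le\frac12\log\frac1{4\delta}.$$
Hence $\mathbb P_0(A)\le1/2$.

For (i), take $g_0=(1-2\varepsilon)\nu$, $g_1=(1+\varepsilon)\nu$, $B=\{1\}$ and $\Delta=3\varepsilon$. Under $g_0$, every maneuver has margin at least $2\varepsilon$, so every sample with $\nu_k\ne1$ is an unnecessary intervention.

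For (ii), let $q=\lfloor\log(1/\varepsilon)/(4a)\rfloor$ and
$$g_0=(1-2\varepsilon)\nu+4\nu(1-\nu),\qquad g_1=g_0+3\varepsilon\nu^q .$$
Both are bounded by $12e^{8a}$ on $\Omega_{4a}$, and $g_0(1)=1-2\varepsilon$. For small $\varepsilon$ we have $q\ge1$ and $3\varepsilon q\le1$. On $B=[1/2,1]$, Bernoulli's inequality gives
$$g_1\ge1+\varepsilon+(1-\nu)(1-3\varepsilon q)>1.$$
We may take $\Delta=3\varepsilon2^{-q}$. The claim follows from $4^q\ge\frac14\varepsilon^{-(\log2)/(2a)}$. $\blacksquare$

The next result shows that finite smoothness does not allow an order-independent exponent. The case $s=1/\beta$ corresponds to the Hölder exponent used in [1].

**Proposition 4:** Let $n\ge2$, $s>0$, $V=[0,1]$, $Y=(-\infty,1]$, and $\dot x_i=i(\nu-x_i)$ for $i=1,\dots,n$. There are a bounded set of output maps in the Hölder space $C^s$ and a constant $c_n>0$ with the following property. For each $\varepsilon\in(0,1/e]$, every deterministic governor that is safe for all these maps makes at least
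$$\big\lfloor c_n\,\varepsilon^{-(n-1)/s}\big\rfloor$$
unnecessary interventions for one of them and some command sequence. This holds even if the governor knows the dynamics and the steady-state output map, and observes $x$ and $y$ exactly at all times.

**Proof:** Let $\varrho=\varepsilon^{1/s}$. Fix smooth functions $\psi$ and $\psi_1$ such that $\psi$ is supported in $(-1,1)^n$, $\psi(0)=1$, $\psi_1=0$ on $[0,1/2]$, and $\psi_1(1)=1$. The maps
$$g_*\equiv1-2\varepsilon,\qquad g_\xi(x,\nu)=g_*+3\varepsilon\,\psi_1(\nu)\,\psi\big((x-\xi)/\varrho\big)$$
are bounded in $C^s$, uniformly in $\xi$ and $\varepsilon$.

Run the governor on $g_*$, and construct the commands in blocks of $n+1$ samples. Before block number $l$, the past state trajectory and the segment of equilibria have total length at most $C_nl$. Their $\varrho$-neighborhood has volume at most $C_n'l\varrho^{n-1}$.

The sampled dynamics are $x_i^+=e^{-i}x_i+(1-e^{-i})\nu$. By the Vandermonde determinant, the states reachable in $n$ samples with references in $[0,1/2]$ form a parallelepiped of positive volume depending only on $n$. For $l\le c_n\varrho^{-(n-1)}$, it contains a point $\xi$ outside that neighborhood. Let the block consist of the $n$ commands leading to $\xi$, followed by the command $1$.

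Suppose that the governor passes all these commands under $g_*$. It then does so under $g_\xi$, because the steady-state maps and all observations before the last command coincide. The last command produces $y=1+\varepsilon$ under $g_\xi$, contradicting safety. Hence each block contains an intervention. It is unnecessary because the margin under $g_*$ is always $2\varepsilon$. $\blacksquare$

## 5 Conclusion

For analytic systems satisfying (A1)–(A4), safely learning a reference governor from noisy outputs has the same accuracy exponent as learning one static gain. With restarts, the same cost certifies every trajectory of every governor that moves through references with margin $\varepsilon$.

The results concern rates. The factor $E$ may be very large at practical accuracies, and we do not know its optimal form. Process disturbances are not modeled. The fuel truck model of [1] is analytic wherever its equations are nonsingular, but we have not verified (A2) for it or carried out simulations. Constructing small banks for such applications is the natural next step.

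## Appendix

**Proof of Lemma 1:** Put $\rho=\cosh a-1$. By (A1), Cauchy's estimates and the convexity of $\Omega_a$, there is $K\ge\max(M,1/\rho)$, depending only on $n,n_\nu,m,a,M$, such that $f$ and $g$ are $K$-Lipschitz on $\Omega_a$ and
$$|f(x+e,\nu)-f(x,\nu)-\partial_xf(x,\nu)e|\le K|e|^2$$
whenever both arguments lie in $\Omega_a$. Set $L=16K^2\tau^4$.

For (i), let $e=\tilde x-x$, and let $\bar e(t')$ be the maximum of $|e|$ on $[0,t']$. As long as $\bar e\le\rho$, the pair $(\tilde x,\tilde u)$ lies in $\Omega_a$, and
$$\dot e=\partial_xf(x,u)e+R,\qquad|R|\le K|e|^2+2K\xi .$$
By (A2), the integral of $|\Phi|$ over its second argument is at most $\tau^2$. Variation of constants therefore gives
$$\bar e\le K\tau^2(\bar e^2+2\xi).$$

The continuous function $\bar e$ starts at zero. If it reached $4K\tau^2\xi$, which is less than $\rho$, this inequality would give $2\le16K^2\tau^4\xi=L\xi\le1$. Hence $\bar e<4K\tau^2\xi$. The solution remains in a compact subset of its domain and so extends to all of $[0,t]$. Finally,
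$$|\tilde y-y|\le\xi+4K^2\tau^2\xi\le L\xi .$$

For (ii), $\dot x$ solves the linearized equation while the reference is constant, so $\dot x(t)=\Phi(t,k)\dot x(k^+)$. Thus
$$|\dot y(t)|\le KM\tau e^{-(t-k)/\tau}\le Le^{-(t-k)/\tau}.\qquad\blacksquare$$
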